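# THE ASYMPTOTIC QUANTUM CRAMÉR–RAO BOUND UNDER MINIMAL REGULARITY AND UNDER LOCALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matsumoto (2010) reduced the optimal first order cost of quantum state estimation to a limit of locally unbiased costs. He assumed two derivatives, finite quantum Fisher information and a good preliminary estimator. We prove the reduction for every continuously differentiable model that admits an asymptotically unbiased estimator at all, with one estimator optimal at every point. For measurements with positive partial transposes (PPT), we evaluate the limit by an exact single-letter formula, valid for every such model on separable Hilbert spaces. Finally, local operations and classical communication (LOCC) are suboptimal in some model through a state exactly when the state is undistillable, provided no marginal is maximally mixed.

## 1. INTRODUCTION

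Our aim is to find when the basic theorem of first order quantum estimation holds, and what its bound becomes when distant parties share the samples.

That theorem equates the best asymptotic mean square error with a limit of variances of locally unbiased estimators. It goes back to Nagaoka (1989), Hayashi and Matsumoto (1998), and Gill and Massar (2000). Matsumoto (2010, Theorem 1) proved it on separable Hilbert spaces. His hypotheses are two bounded continuous derivatives (M.1), square integrable symmetric logarithmic derivatives (M.2), and an asymptotically unbiased preliminary estimator whose error has fourth moment $O(n^{-2})$ (M.3).

The bound of Holevo (1982) was shown to be attainable for qubits by Hayashi and Matsumoto (2008). Wider classes were treated through local asymptotic normality by Kahn and Guţă (2009), Yamagata, Fujiwara and Gill (2013), Yang, Chiribella and Hayashi (2019), and Fujiwara and Yamagata (2023). These theorems are local, or assume finite dimension and further regularity. Recent work supplies physical implementations (Tsang (2026)) and convergence rates in finite dimension (Aziz, Smerzi and Wang (2026)).

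Theorem 1 below replaces (M.1–3) by the requirement that the model be an injective $C^1$ immersion. Among $C^1$ models this requirement is also necessary. The rank may vary and the Fisher information may be infinite.

Less is known for composite systems. Matsumoto (2010, Section 5) gives a regularized expression for the LOCC cost and treats product models. Matsumoto (2007) showed that LOCC is asymptotically optimal for entangled pure states and can fail for product pure states. Zhou, Zou and Jiang (2020) treat one-parameter pure models and certain models of rank two.

We first study PPT measurements, the standard relaxation of LOCC (DiVincenzo, Leung and Terhal (2002)). Theorem 4 determines their optimal cost for every model. The formula adds to Holevo's program one matrix inequality for each partial transpose of the state that is positive. The main step is to construct a measurement that is positive under all partial transpositions at once.

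The last topic is LOCC itself. Theorem 7 shows that an undistillable state, whether PPT or not, lies in a two-parameter model with an explicit LOCC loss, unless a marginal is maximally mixed. Known gate constructions give the converse, so efficient estimation characterizes distillability. We do not determine the LOCC cost of every model at undistillable states.

## 2. QUANTUM ESTIMATION THEORY

### 2.1. STATES AND CLASSES OF MEASUREMENTS

Let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_r$, $r\ge1$, where each factor is separable and has a fixed orthonormal basis. Party $a$ holds the $a$-th factor of every sample. We write $\mathrm{tr}$ for the operator trace, $\mathrm{Tr}$ for the trace of $m\times m$ matrices, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

For $s\subset\{1,\dots,r\}$, let $A^s$ be the matrix of $A$ transposed in all indices of the parties in $s$. A matrix is positive if its form is nonnegative on finitely supported vectors. For a state $\rho$ put
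$$\mathcal S(\rho)=\{s:\rho^s\ge0\}.$$
If $s\in\mathcal S(\rho)$, then $\rho^s$ is a state.

Let $P_{\nu,a}$ project onto the first $\min(\nu,\dim\mathcal H_a)$ basis vectors, and let $P_\nu=\bigotimes_aP_{\nu,a}$. Compression by $P_\nu$ commutes with partial transposition. Letting $\nu\to\infty$ therefore gives
$$\mathrm{tr}\,\omega Y=\mathrm{tr}\,\omega^sY^s\tag{1}$$
whenever $\omega,\omega^s$ are trace class and $Y,Y^s$ are bounded. The same holds on $\mathcal H^{\otimes n}$.

We consider three classes of POVMs on $\mathcal H^{\otimes n}$.

- $\mathsf Q$ consists of all POVMs.
- $\mathsf P$ consists of those with $M(\Delta)^s\ge0$ for all $\Delta$ and $s$.
- $\mathsf L$ consists of finite-round LOCC measurements, in which each party may act jointly on its $n$ shares.

An effect of a measurement in $\mathsf L$ is *separable*: it lies in the ultraweakly closed convex cone generated by projections onto product vectors of the parties. Thus $\mathsf L\subset\mathsf P\subset\mathsf Q$, with equality for $r=1$.

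Each class is closed under local preprocessing and classical postprocessing. It is also closed under measuring disjoint groups of samples in turn, with choices depending on earlier finite-valued outcomes. The letter $\mathsf K$ denotes any of the three classes.

### 2.2. ESTIMATORS AND THEIR COSTS

A model is a family $\{\rho_\theta\}$ of states indexed by an open set $\Theta\subset\mathbb R^m$. The weight $G_\theta\ge0$ is a real matrix, continuous in $\theta$. An estimator is a POVM $M^n$ on $\mathcal H^{\otimes n}$ with outcome $T_n\in\mathbb R^m$. Write $\mathrm V_\theta$ for its covariance, $\mathrm{MSE}_\theta$ for its mean square error matrix, and $B_\theta[T_n]=(\partial_j\mathrm E_\theta T_n^i)_{ij}$.

A sequence of estimators is *asymptotically unbiased* if
$$\mathrm E_\theta T_n\to\theta,\qquad B_\theta[T_n]\to I\qquad\text{for all }\theta\in\Theta.\tag{2}$$
An estimator is *locally unbiased at* $\theta$ if
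$$\mathrm E_\theta T_n=\theta,\qquad B_\theta[T_n]=I.\tag{3}$$

## 3. THE BASIC SETTING

### 3.1. REGULARITY CONDITIONS AND MAIN THEOREM

| | Table 1. Conditions on models and estimators |
|---|---|
| (D) | $\theta\mapsto\rho_\theta$ is continuously differentiable in trace norm. |
| (I) | $\theta\mapsto\rho_\theta$ is injective, and $\partial_1\rho_\theta,\dots,\partial_m\rho_\theta$ are linearly independent at each $\theta$. |
| (R) | At each $\theta$, $T_n$ is square integrable, and is absolutely integrable against the signed measures $\mathrm{tr}\,\partial_j(\rho_\theta^{\otimes n})M^n(\cdot)$. The latter integrals equal $\partial_j\mathrm E_\theta T_n$. |
| (F) | $T_n$ takes finitely many values. |

We always assume (D), so (F) implies (R). Define
$$C^{\mathsf K}_\theta=\inf\Big\{\limsup_n\,n\,\mathrm{Tr}\,G_\theta\mathrm{MSE}_\theta[T_n]\ :\ (T_n)\text{ in }\mathsf K,\ (2),\ (\mathrm R)\Big\},$$
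$$c^{\mathsf K}_n(\theta)=\inf\big\{n\,\mathrm{Tr}\,G_\theta\mathrm V_\theta[T_n]\ :\ T_n\text{ in }\mathsf K,\ (3),\ (\mathrm R)\big\}.$$

**Theorem 1.** *A sequence satisfying (2) and (R) exists if and only if (I) holds. In that case*
$$C_\theta^{\mathsf K}=\lim_nc_n^{\mathsf K}(\theta)=\inf_nc_n^{\mathsf K}(\theta)<\infty,\tag{4}$$
*and none of these quantities changes if (R) is replaced by (F). Moreover, a single sequence in $\mathsf K$ satisfies (2), (F) and*
$$n\,\mathrm{Tr}\,G_\theta\mathrm{MSE}_\theta[T_n]\to C_\theta^{\mathsf K}\qquad\text{for every }\theta\in\Theta.$$

Necessity of (I) is immediate. Equal states give equal expectations, and $\sum_jv^j\partial_j\rho_\theta=0$ gives $B_\theta[T_n]v=0$. From now on we assume (I).

The case $\mathsf K=\mathsf Q$ contains Matsumoto's Theorem 1. Under (M.1), his estimator condition (E) implies (R) by his Lemma 2, so (M.1) and (M.3) imply (D) and (I). In the other direction, (F) implies his bounded range condition (E′), and hence (E). For unbounded $\Theta$ we read the constants in (E) as locally uniform, as his implication (E′)⇒(E) requires.

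We prepare two lemmas. Define the local channel $\Lambda_\nu=\bigotimes_a\Lambda_{\nu,a}$ by
$$\Lambda_{\nu,a}(\omega)=(1-\tfrac1\nu)P\omega P+\big[\mathrm{tr}\,\omega-(1-\tfrac1\nu)\,\mathrm{tr}\,P\omega\big]\frac{P}{\mathrm{tr}P},\qquad P=P_{\nu,a}.$$
Its output states dominate a fixed positive multiple of $P_\nu$, and it commutes with partial transposition. We have $\|\Lambda_\nu\omega-\omega\|_1\to0$ for matrix units $\omega$. By density and contractivity, the same holds for all trace class $\omega$.

**Lemma 2.** *For compact $\Theta_0\subset\Theta$, there is a single-sample product POVM with finitely many outcomes whose probability vector is bounded away from zero and is injective on $\Theta_0$. At each $\theta$ there is a single-sample estimator in $\mathsf L$ satisfying (3) and (F).*

**Proof.** We claim that $\theta\mapsto\Lambda_\nu\rho_\theta$ is injective on $\Theta_0$ for large $\nu$. Otherwise take $\theta_\nu\ne\theta'_\nu$ with equal images. Along a subsequence both converge, and (I) forces a common limit $\theta$. Along a further subsequence, (D) gives
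$$\frac{\rho_{\theta_\nu}-\rho_{\theta'_\nu}}{|\theta_\nu-\theta'_\nu|}\to\sum_jv^j\partial_j\rho_\theta,\qquad|v|=1.$$
Since $\Lambda_\nu$ annihilates the left side, the limit is zero. This contradicts (I).

Now follow $\Lambda_\nu$ by a product of informationally complete POVMs with nonzero effects. This proves the first assertion. At a given $\theta$, the $\Lambda_\nu\partial_j\rho_\theta$ are independent for large $\nu$, so the linear equations (3) can be solved for this measurement. ∎

**Lemma 3.** *Replacing (R) by (F) does not change $c_n^{\mathsf K}$. The limit $c^{\mathsf K}=\lim_nc_n^{\mathsf K}$ exists, equals $\inf_nc_n^{\mathsf K}$, and is finite and upper semicontinuous.*

**Proof.** If $B_\theta[S]$ is invertible, the *affine correction* $\theta+B_\theta[S]^{-1}(S-\mathrm E_\theta S)$ of an estimator $S$ satisfies (3).

Let $T_n$ satisfy (3) and (R). Choose simple functions $\varphi_k(t)\to t$ with $|\varphi_k(t)|\le|t|$. By dominated convergence, the mean, covariance and $B_\theta$ of $\varphi_k(T_n)$ converge to those of $T_n$. Affine correction proves the first assertion.

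Averaging over blocks gives $c_N^{\mathsf K}\le Nc_n^{\mathsf K}/(n\lfloor N/n\rfloor)$ for $N\ge n$, so the limit equals the infimum. It is finite by Lemma 2.

Finally, a finite-valued estimator satisfying (3) at $\theta_0$ has an affine correction at each nearby $\theta$, whose cost is continuous in $\theta$. This gives upper semicontinuity. ∎

### 3.2. LOWER BOUND

Let $(T_n)$ satisfy (2) and (R), and fix $\theta$. Put $\beta_n=\|I-B_\theta[T_n]\|$, which tends to zero. On $k=\lceil n\beta_n\rceil+1$ additional samples, average the estimator of Lemma 2 to obtain $\bar S$. Then
$$\theta+(T_n-\mathrm E_\theta T_n)+(I-B_\theta[T_n])(\bar S-\theta)$$
satisfies (3) and (R). By independence, for a constant $b$,
$$c^{\mathsf K}(\theta)\le(1+k/n)\big(n\,\mathrm{Tr}\,G_\theta\mathrm{MSE}_\theta[T_n]+b\beta_n\big).$$
Hence $\liminf_n n\,\mathrm{Tr}\,G_\theta\mathrm{MSE}_\theta[T_n]\ge c^{\mathsf K}(\theta)$.

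### 3.3. ACHIEVABILITY

We use the two-step design of Hayashi and Matsumoto (1998) and Gill and Massar (2000). Here the first step only selects one of finitely many charts, and the second inverts the mean exactly on that chart. This is why one derivative suffices.

Fix a compact $\Theta_0\subset\Theta$ and a continuous function $f>c^{\mathsf K}$ on $\Theta$.

*Charts.* For $\theta_0\in\Theta_0$, choose a finite-valued estimator $S$ in $\mathsf K$ on some number $k$ of samples, locally unbiased at $\theta_0$ and of cost below $f(\theta_0)$. With a small probability, replace its outcome by a uniformly chosen one, and then correct affinely. We may thus assume that all outcome probabilities are bounded below on $\Theta$.

The map $x(\theta)=\mathrm E_\theta S$ is $C^1$, with $x'(\theta_0)=I$. The inverse function theorem and a cutoff give a compactly supported $C^1$ map $g:\mathbb R^m\to\mathbb R^m$ and a neighbourhood $O$ of $\theta_0$, relatively compact in $\Theta$, on which
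$$g(x(\theta))=\theta,\qquad k\,\mathrm{Tr}\,G_\theta\,g'(x(\theta))\,\mathrm V_\theta[S]\,g'(x(\theta))^T<f(\theta).$$

Let $l=\lceil\sqrt n\rceil$, and let $\bar S$ be the average of $S$ over $\lfloor(n-l)/k\rfloor$ blocks. For $\theta\in O$ write
$$g(\bar S)-\theta=g'(x(\theta))(\bar S-x(\theta))+R_n.$$
For every $\delta>0$ there is $b_\delta$ such that $|R_n|\le\delta|\bar S-x(\theta)|+b_\delta|\bar S-x(\theta)|^2$. Since $S$ is bounded, $\mathrm E_\theta|R_n|^2=o(1/n)$ uniformly on $O$.

The scores $\ell_j$ of the block outcomes have mean zero and variance $O(n)$. Put $\mu(\theta)=\mathrm E_\theta g(\bar S)$. Then
$$\partial_j\mu=\mathrm E_\theta[(g(\bar S)-\theta)\ell_j]=g'(x(\theta))\,\partial_jx(\theta)+\mathrm E_\theta[R_n\ell_j].$$
Therefore, uniformly on $O$,
$$\mu(\theta)-\theta=o(n^{-1/2}),\qquad\mu'(\theta)\to I,\qquad n\,\mathrm{Tr}\,G_\theta\mathrm{MSE}_\theta[g(\bar S)]\le f(\theta)+o(1).\tag{5}$$
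On all of $\Theta_0$, $g(\bar S)-\theta$ is bounded and $\mu'=O(\sqrt n)$.

*Selecting a chart.* Cover $\Theta_0$ by finitely many such sets $O_\alpha$. Choose $\gamma>0$ so that every ball of radius $\gamma$ in $\Theta_0$ lies in one of them.

Apply the POVM of Lemma 2 to the remaining $l$ samples. Let $\hat\theta\in\Theta_0$ minimize the distance between its probability vector and the observed frequencies. Select a chart $O_\alpha$ containing the $\gamma$-ball about $\hat\theta$, run the corresponding block measurement, and output $T_n=g_\alpha(\bar S_\alpha)$.

Let $\pi_\alpha(\theta)$ be the probability of selecting $\alpha$. The probability vector has a uniformly continuous inverse on its image of $\Theta_0$. Hoeffding's inequality thus gives $\pi_\alpha=O(e^{-bl})$ on $\Theta_0\setminus O_\alpha$, for some $b>0$. The first-step scores are $O(l)$, so $|\partial_j\pi_\alpha|\le O(l)\pi_\alpha$ on $\Theta_0$. Since $\sum_\alpha\partial_j\pi_\alpha=0$,
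$$\partial_j\mathrm E_\theta T_n=\sum_\alpha\pi_\alpha\,\partial_j\mu_\alpha+\sum_\alpha(\partial_j\pi_\alpha)(\mu_\alpha-\theta).$$
Use (5) for the charts containing $\theta$, and the exponential bound for the others. Uniformly on $\Theta_0$, we obtain
$$\mathrm E_\theta T_n\to\theta,\qquad B_\theta[T_n]\to I,\qquad n\,\mathrm{Tr}\,G_\theta\mathrm{MSE}_\theta[T_n]\le f(\theta)+o(1).\tag{6}$$

*Exhaustion.* By Lemma 3 and Baire's theorem on semicontinuous functions, there are continuous $f_j>c^{\mathsf K}$ decreasing pointwise to $c^{\mathsf K}$. Take compact sets $\Theta_j\uparrow\Theta$ and perform the construction for each pair $(\Theta_j,f_j)$.

Choose $n_1<n_2<\cdots$ so that the errors in (6) for the $j$-th construction are at most $1/j$ when $n\ge n_j$. Use that construction for $n_j\le n<n_{j+1}$. The resulting sequence satisfies (2) and (F), and its limiting cost is at most $c^{\mathsf K}(\theta)$ everywhere. Together with Subsection 3.2, this proves Theorem 1. ∎

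## 4. PPT MEASUREMENT

### 4.1. DEFINITIONS AND THE SINGLE-LETTER FORMULA

Fix $\theta$ and write $\rho=\rho_\theta$, $D_j=\partial_j\rho_\theta$ and $G=G_\theta$. By Theorem 1, the cost depends only on these data. For a state $\sigma$ and Hermitian operators $X=(X_1,\dots,X_m)$, put
$$Z_\sigma(X)_{ij}=\mathrm{tr}\,\sigma X_iX_j-\mathrm{tr}\,\sigma X_i\;\mathrm{tr}\,\sigma X_j.$$

**Theorem 4.** *Assume (D) and (I). Then*
$$C^{\mathsf P}_\theta=\inf\big\{\mathrm{Tr}\,GV\ :\ \mathrm{tr}\,D_jX_i=\delta_{ij},\quad V\ge Z_{\rho^s}(X^s)\ \text{ for all }s\in\mathcal S(\rho)\big\}.\tag{7}$$
*Here $V$ is real symmetric, and the $X_i$ are Hermitian matrices with finitely many nonzero entries. Keeping only $s=\emptyset$ in (7) gives the Holevo bound, which equals $C_\theta^{\mathsf Q}$.*

The last assertion is the case $r=1$, because full transposition only transposes $Z$. In finite dimension, (7) is a semidefinite program.

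One may equally allow all $X$ such that $X^s$ is bounded for each $s$ that occurs. Indeed, $P_\nu X^sP_\nu\to X^s$ strongly and boundedly. So $P_\nu XP_\nu$ becomes feasible after we multiply the tuple by a matrix tending to $I$ and replace $V$ by $V+\varepsilon I$.

### 4.2. LOWER BOUND

We apply the projection argument of Hayashi and Matsumoto (2008) to all positive partial transposes together.

Take a finite-valued locally unbiased estimator in $\mathsf P$, with effects $M_x$, values $\theta+t_x$ and covariance $V_n$. Put $Y_i=\sum_xt_x^iM_x$.

For $s\in\mathcal S(\rho)$, the $M_x^s$ form a POVM. By (1), its distribution in $(\rho^s)^{\otimes n}$ is that of the original measurement. For $z\in\mathbb C^m$ we have
$$\sum_x(z\cdot t_x-z\cdot Y^s)^*M_x^s\,(z\cdot t_x-z\cdot Y^s)\ge0.$$
Expanding gives $V_n\ge Z_{(\rho^s)^{\otimes n}}(Y^s)$.

Let $Y^{[k]}$ be the partial expectation of $Y$ in the state $\rho$ over all samples except the $k$-th. Applying (1) with a matrix unit in position $k$ shows that $(Y^{[k]})^s$ is the corresponding partial expectation of $Y^s$ in $\rho^s$.

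Consider the semi-inner product $\mathrm{tr}\,(\rho^s)^{\otimes n}A^*A'$. Centred operators on different samples are orthogonal, and $(Y^{[k]})^s$ is the projection of $Y^s$ onto those acting on sample $k$. With $X=\sum_kY^{[k]}$, regarded as a tuple on $\mathcal H$, Bessel's inequality and convexity give
$$V_n\ge\sum_kZ_{\rho^s}\big((Y^{[k]})^s\big)\ge\frac1nZ_{\rho^s}(X^s).$$
Local unbiasedness says that $\mathrm{tr}\,D_jX_i=\delta_{ij}$. Hence $(X,nV_n)$ is feasible, which proves "$\ge$" in (7).

### 4.3. REDUCTION TO A GAUSSIAN LIMIT

Let $(X,V)$ be feasible in (7). Preprocessing by $\Lambda_\nu$ replaces $(\rho,D_j)$ by $(\Lambda_\nu\rho,\Lambda_\nu D_j)$ and cannot decrease $c^{\mathsf K}$.

For large $\nu$ we have $\mathcal S(\Lambda_\nu\rho)=\mathcal S(\rho)$, because failure of positivity is witnessed by a finitely supported vector. For $s\in\mathcal S(\rho)$, we have $(\Lambda_\nu\rho)^s=\Lambda_\nu(\rho^s)\to\rho^s$.

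Multiply $X$ by a matrix tending to $I$, centre it, and enlarge $V$ by $\varepsilon I$. It then suffices to prove $c^{\mathsf P}\le\mathrm{Tr}\,GV$ when
$$\dim\mathcal H<\infty,\qquad\rho>0,\qquad\mathrm{tr}\,\rho X_i=0,\qquad\mathrm{tr}\,D_jX_i=\delta_{ij},\tag{8}$$
$$V>Z_{\rho^s}(X^s)\qquad(s\in\mathcal S(\rho)).\tag{9}$$

Put $\rho_{h,n}=\rho+n^{-1/2}\sum_jh^jD_j$. The $D_j$ are traceless, so for some $b$ and all $h\in\mathbb C^m$,
$$\mathrm{tr}\,\rho_{h,n}\rho^{-1}\rho_{h,n}^*\le1+b|h|^2/n.\tag{10}$$

A *trigonometric partition* is a finite family of nonnegative trigonometric polynomials $f_x(t)=\sum_\xi\hat f_x(\xi)e^{i\xi\cdot t}$ that sum to one and have frequencies in a common lattice $\delta\mathbb Z^m$.

**Lemma 5.** *Assume (8), and let $V>0$. Suppose that for every trigonometric partition there are POVMs $(M_{n,x})_x$ in $\mathsf K$ such that*
$$\mathrm{tr}\,\rho_{h,n}^{\otimes n}M_{n,x}\to q_x(h):=\int f_x\,d\mathcal N(h,V)\qquad(h\in\mathbb R^m).\tag{11}$$
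*Then $c^{\mathsf K}\le\mathrm{Tr}\,GV$.*

**Proof.** By the Cauchy–Schwarz inequality and (10), the polynomials on the left of (11) are bounded by $e^{b|h|^2/2}$ for complex $h$. Vitali's theorem, applied on each coordinate axis, shows that their first derivatives at $0$ converge too.

Choose a finite partition $(\Delta_x)$ of $\mathbb R^m$ and points $t_x$ such that $\sum_xt_x1_{\Delta_x}$ is close to the identity map in $L^2(\mathcal N(0,V))$. Approximate the $1_{\Delta_x}$ in that norm by a trigonometric partition. To do so, restrict them to a large cube, extend periodically and take Fejér means.

Consider the variable that equals $t_x$ with probability $q_x(h)$. At $h=0$ its covariance is as close to $V$ as we wish. The derivative of its mean is
$$\sum_xt_x\int f_x(t)(V^{-1}t)^T\,d\mathcal N(0,V),$$
which is as close to $I$ as we wish. The same statements hold for $(M_{n,x})$ when $n$ is large. The affine correction of the estimator with values $t_x/\sqrt n$ therefore has cost arbitrarily close to $\mathrm{Tr}\,GV$. ∎

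### 4.4. ACHIEVABILITY

Assume (8) and (9). There is $\lambda>0$ such that, for **every** subset $s$ and **every** state $\sigma$,
$$V+\lambda^2\|\sigma-\rho^s\|_2^2\,I\ \ge\ \big(\mathrm{tr}\,\sigma X_i^sX_j^s\big)_{ij}.\tag{12}$$
Indeed, if $\rho^s$ is a state, (9) gives the inequality near $\sigma=\rho^s$, and a large $\lambda$ gives it elsewhere. If $\rho^s$ is not a state, its distance from the set of states is positive.

Let $g$ be a standard Gaussian vector in the real Hilbert–Schmidt space of Hermitian operators on $\mathcal H$. Define
$$\Phi_n(\xi)=\mathrm E_g\Big(\mathbf 1+\frac{i\,\xi\cdot X}{\sqrt n}+\frac{-\frac12\xi^TV\xi+i\lambda|\xi|\,(g-\mathrm{tr}\,\rho g)}{n}\Big)^{\otimes n}.\tag{13}$$
This will be the approximate characteristic function of our measurement. The term in $g$ has no limiting effect at $\rho$, and it adds the noise needed for positivity away from $\rho$.

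Clearly $\Phi_n(0)=\mathbf 1$, and the symmetry of $g$ gives $\Phi_n(-\xi)=\Phi_n(\xi)^*$. For a trigonometric partition, the operators
$$F_{n,x}=\sum_\xi\hat f_x(\xi)\Phi_n(\xi)$$
are therefore Hermitian and sum to $\mathbf 1$.

The expectation in $\rho_{h,n}$ of one factor in (13) is
$$1+\frac{i\xi\cdot h-\frac12\xi^TV\xi}{n}+O(\|g\|n^{-3/2}).$$
By dominated convergence, $\mathrm{tr}\,\rho_{h,n}^{\otimes n}\Phi_n(\xi)\to e^{i\xi\cdot h-\xi^TV\xi/2}$. Thus the $F_{n,x}$ satisfy (11).

**Lemma 6.** *For every $s$ and $x$, the operator norm of the negative part of $F_{n,x}^s$ tends to zero.*

The proof uses fluctuation operators in the manner of Goderis, Verbeure and Vets (1989), but in operator norm rather than in a fixed state. Its last step is the usual positivity argument for quasi-free maps (Demoen, Vanheuverzwijn and Verbeure (1977)).

**Proof.** Fix $s$. For an operator $C$ on $\mathcal H$, let $\bar C_n$ be the average of its $n$ single-sample copies. Put $W_n(\xi)=\exp(i\xi\cdot X^s/\sqrt n)^{\otimes n}$.

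Pass to the $C^*$-algebra of bounded sequences of operators on $\mathcal H^{\otimes n}$, modulo sequences tending to zero in norm. Let $\mathcal B$ be the $C^*$-subalgebra generated by the classes $\bar C$ and $W(\xi)$. Each $\bar C$ is central in $\mathcal B$, because its commutators with the generators have norm $O(n^{-1/2})$.

For Hermitian $A,A'$ and arbitrary $C$, Taylor expansion gives
$$\mathbf 1+\frac{iA}{\sqrt n}+\frac Cn=e^{iA/\sqrt n}e^{(C+A^2/2)/n}+O(n^{-3/2}),$$
$$e^{iA/\sqrt n}e^{iA'/\sqrt n}=e^{i(A+A')/\sqrt n}e^{-[A,A']/(2n)}+O(n^{-3/2}).$$
In each line the two main terms have norm $1+O(1/n)$. By telescoping, their $n$-th tensor powers differ by $O(n^{-1/2})$. Note also that $(e^{C/n})^{\otimes n}=e^{\bar C_n}$.

Partial transposition acts on (13) factor by factor. The class of $\Phi_n(\xi)^s$ is therefore
$$\Phi^s(\xi)=W(\xi)\,\mathrm E_g\exp\Big(\tfrac12\overline{(\xi\cdot X^s)^2}-\tfrac12\xi^TV\xi+i\lambda|\xi|\big(\overline{g^s}-\mathrm{tr}\,\rho g\big)\Big).\tag{14}$$
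To justify the average over $g$, observe that all the tensor powers involved are bounded by $e^{b(1+\|g\|)}$, with $b$ independent of $n$. Dominated convergence removes the errors. The remaining exponential is norm continuous in $g$, uniformly in $n$, so its Bochner integral passes to the quotient.

Let $\pi$ be an irreducible representation of $\mathcal B$. Central elements become scalars, and $C\mapsto\bar C$ is positive and unital. Hence $\pi(\bar C)=\mathrm{tr}\,\sigma C$ for some state $\sigma$.

Write $(\mathrm{tr}\,\sigma X^s_iX^s_j)=R+iJ$ with $R,J$ real. The second Taylor formula and (14) yield
$$\pi(W(\xi))\,\pi(W(\eta))=e^{-i\xi^TJ\eta}\,\pi(W(\xi+\eta)),\qquad\pi(\Phi^s(\xi))=e^{-\xi^TN\xi/2}\,\pi(W(\xi)),$$
where $N=V+\lambda^2\|\sigma-\rho^s\|_2^2I-R$. By (12), $N-iJ\ge0$.

The kernel
$$e^{-i\xi^TJ\eta}e^{-(\xi-\eta)^TN(\xi-\eta)/2}=e^{-\xi^TN\xi/2}\,e^{\xi^T(N-iJ)\eta}\,e^{-\eta^TN\eta/2}$$
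is then positive semidefinite, by the Schur product theorem. The GNS construction gives unitaries $W'(\xi)$ and a unit vector $\psi$ with
$$W'(\xi)W'(\eta)=e^{i\xi^TJ\eta}W'(\xi+\eta),\qquad\langle\psi,W'(\xi)\psi\rangle=e^{-\xi^TN\xi/2}.$$

The phases cancel in $U(\xi)=\pi(W(\xi))\otimes W'(\xi)$, so $U$ is a unitary representation of the lattice $\delta\mathbb Z^m$. Since $f_x\ge0$, the spectral theorem for commuting unitaries gives $\sum_\xi\hat f_x(\xi)U(\xi)\ge0$. Taking the partial expectation in $\psi$, we find
$$\pi\Big(\sum_\xi\hat f_x(\xi)\Phi^s(\xi)\Big)\ge0.$$
This holds for every irreducible $\pi$, so the class of $(F_{n,x}^s)_n$ is positive. Its negative part is thus zero in the quotient, which is the assertion. ∎

There are finitely many pairs $(s,x)$. Choose $\varepsilon_n\to0$ such that $F^s_{n,x}\ge-\varepsilon_n\mathbf 1$ for all of them. If the partition has $k$ members, then
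$$M_{n,x}=\frac{F_{n,x}+\varepsilon_n\mathbf 1}{1+k\varepsilon_n}$$
is exactly a POVM in $\mathsf P$, and it satisfies (11). Lemma 5 completes the proof of Theorem 4. ∎

### 4.5. ON WERNER STATES

Let $\mathbb F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and let
$$\rho_\theta=\frac{(d-\theta)\mathbf 1+(d\theta-1)\mathbb F}{d(d^2-1)},\qquad-1<\theta<1.$$
Then $\mathrm{tr}\,\rho_\theta\mathbb F=\theta$, and $\rho_\theta$ is PPT exactly when $\theta\ge0$.

By convexity, we may average $X$ in (7) over the unitaries $U\otimes U$. This gives $X=\mathbb F$ up to an additive constant. For $s=\{2\}$ we have $(\mathbb F^s)^2=d\,\mathbb F^s$. Hence
$$C^{\mathsf Q}_\theta=1-\theta^2,\qquad C^{\mathsf P}_\theta=\max(1,d\theta)-\theta^2\qquad(G=1).$$
Locality can thus cost an unbounded factor even for one parameter and commuting states.

## 5. LOCC STATE ESTIMATION

### 5.1. DISTILLABILITY AND THE CHARACTERIZATION

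Let $r\ge2$. Two parties *can distil* from $\rho$ if some LOCC operation of all the parties, on finitely many copies, leaves those two with a two-qubit state of fidelity above $0.99$ with a Bell pair. Call $\rho$ *distillable* if every pair can distil. This is an open condition in trace norm.

We use two published facts.

- Copies of a two-qubit state of fidelity above $0.99$ yield Bell pairs by LOCC at a positive rate and with vanishing error (Bennett, DiVincenzo, Smolin and Wootters (1996)). Our definition is therefore the usual one.
- A two-qubit state whose partial transpose is not positive is distillable (Horodecki, Horodecki and Horodecki (1997)).

**Theorem 7.** *Suppose that no one-party marginal of $\rho$ is a multiple of the identity. The following are equivalent.*

*(a) $C^{\mathsf L}_\theta=C^{\mathsf Q}_\theta$ for every model satisfying (D) and (I) with $\rho_\theta=\rho$, and for every weight.*

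*(b) The same holds for analytic two-parameter models with $G=I$.*

*(c) $\rho$ is distillable.*

*The implication (c)⇒(a) needs no assumption on the marginals.*

The assumption is automatic when all the local spaces are infinite dimensional. Since (a)⇒(b) is trivial, two implications remain.

### 5.2. THE LOSS AT UNDISTILLABLE STATES

Suppose that parties 1 and 2 cannot distil. The partial transpose of $\rho$ need not be positive, so Theorem 4 may show no loss. The next lemma supplies the positivity that a Cramér–Rao argument needs. It resembles the moment tests of Shchukin and Vogel (2005), applied here to each measurement outcome separately.

**Lemma 8.** *Let $\tau=\rho^{\otimes n}$, and let $K_1,K_2$ be bounded operators on the shares of parties 1 and 2. Put*
$$\Xi=K_1\tau K_1^*+K_2^*\tau K_2+K_1K_2^*\tau+\tau K_2K_1^*.$$
*For every separable $M$ and every $z\in\mathbb C$,*
$$|z|^2\,\mathrm{tr}\,\tau M-2\,\mathrm{Re}\big[\bar z\,\mathrm{tr}\,(K_1\tau+\tau K_2)M\big]+\mathrm{tr}\,\Xi M\ge0.\tag{15}$$

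**Proof.** By linearity and continuity, we may take $M$ to be the projection onto a product vector $a_0\otimes b_0\otimes e$. Here $e$ is a product vector of the remaining parties. Put $a_1=K_1^*a_0$ and $b_1=K_2b_0$, and define
$$\omega_{ij,kl}=\langle a_i\otimes b_j\otimes e,\ \tau\,(a_k\otimes b_l\otimes e)\rangle,\qquad i,j,k,l\in\{0,1\}.$$
If $\omega\ne0$, it is proportional to a two-qubit state obtained from $\tau$ by local filtering with positive probability. Its partial transpose is positive, since otherwise repeated filtering and the second fact above would let parties 1 and 2 distil.

Evaluate the positive matrix $(\omega_{il,kj})_{ij,kl}$ on the vector $-\bar z|00\rangle+|10\rangle+|01\rangle$. The result is (15). ∎

We now construct the model. It extends the antiparallel spin example of Gisin and Popescu (1999) and Matsumoto (2007) to correlated mixed states. Write $\langle A\rangle=\mathrm{tr}\,\rho A$.

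For $a=1,2$, choose unit eigenvectors $u_a,v_a$ of the $a$-th marginal such that the eigenvalue of $u_a$ exceeds that of $v_a$, by $\delta_a>0$ say. Put
$$A_1=|v_1\rangle\langle u_1|,\qquad A_2=|u_2\rangle\langle v_2|,\qquad Y=A_1+A_2,\qquad D=A_1\rho+\rho A_2,$$
$$\kappa=\langle A_1^*A_1\rangle+\langle A_2A_2^*\rangle+2\,\mathrm{Re}\langle A_1^*A_2\rangle.$$
Then $\langle A_1\rangle=\langle A_2\rangle=0$, and direct expansion gives
$$\langle YY^*\rangle=\kappa-\delta_1,\qquad\langle Y^*Y\rangle=\kappa-\delta_2,\qquad\mathrm{tr}\,DY^*=\kappa,\qquad\mathrm{tr}\,DY=\langle Y^2\rangle.\tag{16}$$

For small $\zeta\in\mathbb C$, let $\rho(\zeta)$ be the normalization of $F\rho F^*$, where $F=(\mathbf 1+\bar\zeta A_1)(\mathbf 1+\zeta A_2^*)$. Then
$$\rho(\zeta)=\rho+\bar\zeta D+\zeta D^*+O(|\zeta|^2),\qquad\mathrm{tr}\,\rho(\zeta)Y=\kappa\zeta+\langle Y^2\rangle\bar\zeta+O(|\zeta|^2).$$
By (16) and the Cauchy–Schwarz inequality, $|\langle Y^2\rangle|<\kappa$. So $\theta^1+i\theta^2=\mathrm{tr}\,\rho(\zeta)Y$ is an analytic coordinate near $0$. The resulting model satisfies (D) and (I). Take $G=I$.

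Write $Y=X_1+iX_2$ with $X_1,X_2$ Hermitian, and put $Z=Z_\rho(X)$. Use $X$ and $V=\mathrm{Re}\,Z+|\mathrm{Im}\,Z_{12}|\,I$ in the Holevo bound. This gives
$$C_0^{\mathsf Q}\le\max\big(\langle YY^*\rangle,\langle Y^*Y\rangle\big)=\kappa-\min(\delta_1,\delta_2).$$

Now take a finite-valued LOCC estimator on $n$ samples that is locally unbiased at $0$. Let $M_x$ be its effects and $t_x$ the values of $T^1+iT^2$. In Lemma 8, let $K_a$ be the sum of the $n$ single-sample copies of $A_a$. The $A_a$ are centred, so $\mathrm{tr}\,\Xi=n\kappa$.

The operator $K_1\tau+\tau K_2$ is the derivative of the $n$-th tensor power at $\rho$ in the direction $D$. This direction lies in the complex span of the two tangent vectors of the model. Local unbiasedness and (16) therefore give
$$\sum_x\bar t_x\,\mathrm{tr}\,(K_1\tau+\tau K_2)M_x=\mathrm{tr}\,DY^*=\kappa.$$
Apply (15) with $M=M_x$ and $z=nt_x$, and sum over $x$. We get $n^2\,\mathrm{Tr}\,\mathrm V_0-2n\kappa+n\kappa\ge0$. Theorem 1 now yields
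$$C_0^{\mathsf L}\ \ge\ \kappa\ \ge\ C_0^{\mathsf Q}+\min(\delta_1,\delta_2).\tag{17}$$
This proves (b)⇒(c).

### 5.3. DISTILLABLE STATES

This direction combines two known devices. The first is a collective pointer measurement in the style of Arthurs and Kelly (1965); compare Tsang (2026) and Aziz, Smerzi and Wang (2026). The second is that gates close to the identity consume little entanglement (Cirac, Dür, Kraus and Lewenstein (2001), Berry (2007)).

Let $\rho$ be distillable. Then so is $\Lambda_\nu\rho$ for large $\nu$. By the reduction of Subsection 4.3, we may assume (8) and $V>Z_\rho(X)=R+iJ$. We must show that $c^{\mathsf L}\le\mathrm{Tr}\,GV$.

*The measurement.* Put $\Omega=V-R>0$. Party 1 prepares a pointer in $L^2(\mathbb R^m)$ with wave function $\phi(p)\propto e^{-p^T\Omega p/2}$. Reserve $l=\lceil n^{3/4}\rceil$ samples. Couple each other sample to the pointer by
$$u(p)=e^{-ip\cdot X/\sqrt n},$$
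and then measure the commuting operators $i\,\partial/\partial p_j$. In the state $\rho_{h,n}$, the outcome has characteristic function
$$\int\phi(p)\phi(p-\xi)\big[\mathrm{tr}\,\rho_{h,n}u(p)^*u(p-\xi)\big]^{n-l}dp.$$
The power has modulus at most one and tends to $\exp(i\xi\cdot h-\frac12\xi^TR\xi-ip^TJ\xi)$. Gaussian integration shows that the limit law is $\mathcal N(h,V')$, where
$$V'=R+\tfrac12(\Omega+J^T\Omega^{-1}J).$$
Since $\Omega\ge\pm iJ$, the Hermitian matrix $\Omega^{-1/2}(iJ)\Omega^{-1/2}$ is a contraction. Thus $J^T\Omega^{-1}J\le\Omega$, and $V'\le V$.

On outcome $t$, report $x$ with probability $f_x(t)$. By Lemma 5, it remains to simulate this measurement by LOCC with vanishing error.

*One gate.* Cut $\phi$ off to $|p|\le\log n$, which changes it by $o(1)$ in norm. On that set, $\|u(p)-\mathbf 1\|\le\varepsilon$ with $\varepsilon=O(n^{-1/2}\log n)$.

Let $d=\dim\mathcal H$. Expand $u(p)-\mathbf 1$ in the $d^2$ products of local generalized Pauli unitaries. Each coefficient has modulus at most $\varepsilon$, so it is $\varepsilon$ times a sum of two measurable functions of modulus one. Therefore
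$$u=U_0+\varepsilon\sum_{\mu=1}^{2d^2}U_\mu,\qquad U_0=\mathbf 1,$$
where each $U_\mu$ is a product of local unitaries, the pointer belonging to party 1.

Put $\gamma=1+2d^2\varepsilon$, $w_0=1/\gamma$, and $w_\mu=\varepsilon/\gamma$ for $\mu\ge1$. Suppose the parties share $\chi=\sum_\mu\sqrt{w_\mu}\,|\mu\rangle^{\otimes r}$. Each applies its factor of $U_\mu$, controlled by its index. Parties $2,\dots,r$ measure their indices in the Fourier basis, and party 1 corrects the phases. Party 1 then tests its index for the vector $\sum_\mu\sqrt{w_\mu}\,|\mu\rangle$.

On success, the Kraus operator is $u/\gamma$. On failure, the Kraus operator $E$ satisfies $E^*E=(1-\gamma^{-2})\mathbf 1$, so it is a multiple of an isometry. In that case the other parties teleport their shares of this sample to party 1. Party 1 inverts the isometry, applies $u$, and teleports the shares back.

The gate is thus implemented exactly. A failure has probability $O(\varepsilon)$ on every input and costs $O(1)$ Bell pairs.

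*All gates.* The expected number of failures is $O(\sqrt n\log n)$. So is the expected number of nonzero indices in $\chi^{\otimes(n-l)}$. Abort after $n^{2/3}$ failures, and replace the resource by its normalized projection onto strings with at most $n^{2/3}$ nonzero indices. By Markov's inequality, the total error is $o(1)$.

Each share of the projected resource fits into $O(n^{2/3}\log n)$ qubits. Party 1 prepares it and teleports the shares. The whole simulation therefore uses $O(n^{2/3}\log n)=o(l)$ Bell pairs.

These pairs can be distilled from $\rho^{\otimes l}$ with vanishing error. The same protocol works for the reserved samples, since the Cauchy–Schwarz inequality and (10) give
$$\|\rho_{h,n}^{\otimes l}-\rho^{\otimes l}\|_1^2\le(1+b|h|^2/n)^l-1\to0.$$
Lemma 5 and Theorems 1 and 4 now give (c)⇒(a). This proves Theorem 7. ∎

### 5.4. ON MAXIMALLY MIXED MARGINALS

Adding one unused dimension to each local space preserves distillability and makes every marginal different from a multiple of the identity. If models may use these larger spaces, Theorem 7 holds for every state.

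Within the original spaces, we do not settle all states with a maximally mixed marginal. Theorem 4 covers most faithful PPT ones, and one parameter then suffices.

**Corollary 9.** *Let $r=2$ and $\dim\mathcal H<\infty$. Let $\rho>0$ be PPT, with $\mathrm{tr}\,\rho(A\otimes B)\ne0$ for some traceless $A,B$. Then some one-parameter model with $\rho_0=\rho$ has $C_0^{\mathsf L}\ge C_0^{\mathsf P}>C_0^{\mathsf Q}$.*

**Proof.** Commutators span the traceless matrices. Hence there are Hermitian $A,A',B,B'$ with $\mathrm{tr}\,\rho([A,A']\otimes[B,B'])\ne0$. For $s=\{2\}$ and $X=A\otimes B\pm A'\otimes B'$, expansion gives
$$Z_{\rho^s}(X^s)-Z_\rho(X)=\mp\,\mathrm{tr}\,\rho([A,A']\otimes[B,B']).$$
Choose the sign so that $\kappa:=Z_{\rho^s}(X^s)>Z_\rho(X)$, and centre $X$.

Define $D$ by $D^s=(\rho^sX^s+X^s\rho^s)/(2\kappa)$. Take $\rho_\theta=\rho+\theta D$ for small $\theta$, with $G=1$. Since $\mathrm{tr}\,DX=1$, we have $C_0^{\mathsf Q}<\kappa$. For any Hermitian $X'$ with $\mathrm{tr}\,DX'=1$, the Cauchy–Schwarz inequality in the state $\rho^s$ gives $Z_{\rho^s}(X'^{\,s})\ge\kappa$. Thus $C_0^{\mathsf P}\ge\kappa$ by (7). ∎
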